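\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\textup{P}}
\newcommand{\var}{\textup{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\blacksquare$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Design-free risk bounds for purely uniformly random forests:\\ the optimal variance constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genuer proved that the variance of a purely uniformly random forest is asymptotically at most three fourths of that of one tree, by an argument which does not depend on the shape of the design. A smaller constant has since been computed for Mondrian forests with a fixed smooth design. We show that this smaller constant does not hold uniformly over designs, and we find the best one that does:
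$$\rho=\max_{1\leq h\leq 2}\ \sum_{j\in\Z}\frac{(1-e^{-2^jh})^4}{2^{j+1}h}=0.49022\ldots$$
The bound is non-asymptotic, and its leading constant is optimal for every number of trees. It comes from an exact formula for the worst-case fixed-design variance of an arbitrary purely random forest. For Mondrian forests in dimension $d$, the same formula gives a worst-case reduction factor of exact order $(\pi/4)^d/\sqrt d$.

\medskip
\noindent\textbf{Key-words:} {\sc Random forests, Non-parametric regression, Variance reduction, Worst-case design.}
\end{abstract}

\section{Introduction}

Breiman's random forests \cite{Breiman} average many randomized trees, and they usually predict much better than any one of these trees. The gain is hard to quantify for the original algorithm. Much of the theory therefore deals with purely random forests, whose partitions ignore the data (see e.g. \cite{BDL}).

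Genuer \cite{Genuer} introduced purely uniformly random forests (PURF), in which each tree cuts $[0,1]$ at $k$ independent uniform points. With $n$ observations and noise variance $\sigma^2$, he showed that a tree has variance equivalent to $\sigma^2(k+1)/n$, while a large forest satisfies
\begin{equation}\label{old}
\E[(\hat s(X)-s(X))^2]\leq\frac34\,\frac{\sigma^2(k+1)}{n}+\frac{6MC^2}{(k+1)^2}+o\Big(\frac kn\Big).
\end{equation}
Here the regression function $s$ is $C$-Lipschitz, and the design density is continuous, positive and at most $M$. The factor $3/4$ comes from a count of nested cells in which the design plays no role.

Later variance bounds are of two kinds. Some hold for all designs, but they bound the forest by one tree and so show no reduction; see Arlot and Genuer \cite[Proposition 2]{AG} and Mourtada et al. \cite{MGS}. The gain established in those papers, and by O'Reilly and Tran \cite{OT}, is in the bias. Others show a reduction for a regular design. Klusowski \cite{Klusowski} treats centered forests with uniform inputs. Closest to our work, Cattaneo et al. \cite[Lemma 2]{CKU} compute the limiting pointwise variance of Mondrian forests for a fixed positive H\"older density. In dimension $d$ their constant is $\kappa^d$, where
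$$\kappa=\tfrac43(1-\ln2)=0.409\ldots$$
A one-dimensional Mondrian tree is the tree of \cite{Genuer} with a Poisson number of cuts, so one might expect that $3/4$ can simply be replaced by $\kappa$. This is true in the limit for each fixed design (Proposition~\ref{fixed}). It is false uniformly over designs, even among smooth densities lying between two fixed positive constants. To our knowledge, $3/4$ has remained the best uniform constant.

This paper determines the reduction that averaging guarantees whatever the design. First, we show that the worst-case variance of any purely random forest equals the value of an optimization problem over ordered point sets (Theorem~\ref{formula}). Second, we solve this problem for a PURF. With $q$ trees, the optimal constant is $\rho+(1-\rho)/q$, where $\rho=0.49022\ldots$ (Theorems~\ref{sharp} and~\ref{variance}). In particular two trees already do better than $3/4$. The resulting risk bound (Theorem~\ref{risk}) also replaces $6M$ by $1/2$ in \eqref{old} and has an explicit remainder. Third, we solve the problem up to a factor $2$ for all stationary partitions of $\R^d$ into convex cells (Theorem~\ref{stationary}). For Mondrian forests the worst-case factor has order $(\pi/4)^d/\sqrt d$, which is exponentially small but exponentially larger than $\kappa^d$.

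The model is set out in Section~\ref{framework}. Trees are studied in Section~\ref{trees}, forests in Section~\ref{forests}, and higher dimensions in Section~\ref{higher}. After a conclusion in Section~\ref{conclusion}, Section~\ref{proofs} contains all the proofs.

\section{Framework}\label{framework}

We observe
$$Y_i=s(X_i)+\eps_i,\qquad i=1,\dots,n,$$
under the following assumptions:
\begin{itemize}
\item \textit{the inputs $X_1,\dots,X_n$ and the test point $X$ are i.i.d. with law $\mu$, an arbitrary probability measure on $[0,1]$ called the design;}
\item \textit{the $\eps_i$ are i.i.d., independent of the inputs and of $X$, with mean $0$ and variance $\sigma^2>0$;}
\item \textit{$s$ is $C$-Lipschitz.}
\end{itemize}
We write $|A|$ for the Lebesgue measure of $A$. For $0<m\leq1$, let $\mathcal M_m$ be the set of designs such that $\mu(A)\geq m|A|$ for every Borel set $A$. Every design allowed in \eqref{old} lies in some $\mathcal M_m$. Atoms and unbounded or discontinuous densities are allowed too. Our remainders are expressed with
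$$\delta=\big(4\sigma^2+\|s\|_\infty^2\big)\sqrt{\frac{k+1}{nm}}+\frac{C^2}{(k+1)^2},$$
which tends to $0$ when $k\to\infty$ and $k/(nm)\to0$.

\section{Risk bounds for Purely Uniformly Random Trees}\label{trees}

\subsection{Tree definition}

Let $\Pi$ be a finite partition of the input space, and let $N_A$ be the number of $X_i$ in a set $A$. For $x$ in the cell $A\in\Pi$, put
$$\hat s_\Pi(x)=\frac1{N_A}\sum_{i:\,X_i\in A}Y_i,\qquad \tilde s_\Pi(x)=\E[s(X)\mid X\in A],$$
with $\hat s_\Pi(x)=0$ if $N_A=0$. Cells of zero $\mu$-mass are omitted from all sums involving $\mu$.

In a Purely Uniformly Random Tree (PURT), $\Pi$ consists of the $k+1$ intervals determined by $k\geq1$ i.i.d. uniform cuts, drawn independently of everything else. The intervals are open on the left and closed on the right, except that the first one contains $0$. By orthogonality in $L^2(\mu)$, the risk of the tree is the sum of the variance term $\E[(\hat s_\Pi(X)-\tilde s_\Pi(X))^2]$ and the bias term $\E[(\tilde s_\Pi(X)-s(X))^2]$.

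\subsection{Variance of a tree}

The following is a quantitative form of \cite[Proposition 2]{Genuer}. It is the benchmark against which forests are measured.

\begin{prop}\label{vartree}
For all $n,k$ and all $\mu\in\mathcal M_m$, a PURT satisfies
$$\Big|\E[(\hat s_\Pi(X)-\tilde s_\Pi(X))^2]-\frac{\sigma^2(k+1)}n\Big|\leq\frac{k+1}n\,\delta .$$
\fin
\end{prop}

\subsection{Bias of a tree}

\begin{prop}\label{biastree}
For all $k$ and every design $\mu$, a PURT satisfies
$$\E[(\tilde s_\Pi(X)-s(X))^2]\leq\frac{C^2}{2(k+1)(k+2)}.$$
\fin
\end{prop}
The constant $1/2$ is optimal: for uniform $\mu$ and $s(x)=Cx$, the bias is $\frac{C^2}{12}\E\sum_A|A|^3=\frac{C^2}{2(k+2)(k+3)}$. Adding the two propositions gives the risk bound for a tree.

\section{Risk bounds for Purely Uniformly Random Forests}\label{forests}

\subsection{Forest definition}

Let $\Pi^1,\Pi^2,\dots$ be i.i.d. random partitions, independent of the data and of $X$. The forest with $q$ trees and its population version are
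$$\hat s=\frac1q\sum_{l=1}^q\hat s_{\Pi^l},\qquad \tilde s=\frac1q\sum_{l=1}^q\tilde s_{\Pi^l}.$$
It is a PURF if each tree is a PURT. By a \emph{general} purely random forest we mean that the input space is any Borel subset of $\R^d$, and that $\Pi^1$ is any jointly measurable random partition of it with a finite mean number of cells.

\subsection{Variance of a forest}

As in \cite{Genuer}, the variance term is $V=\E[(\hat s(X)-\tilde s(X))^2]$. Let $\bar s$ be the forest computed from the noiseless responses $s(X_i)$. Then $V_0=\E[(\hat s(X)-\bar s(X))^2]$ is the part of $V$ due to the noise.

For two partitions, define
$$\theta_\mu(\Pi,\Pi')=\sum_{A\in\Pi}\sum_{B\in\Pi'}\frac{\mu(A\cap B)^2}{\mu(A)\mu(B)}.$$
Put $\Theta(\mu)=\E\,\theta_\mu(\Pi^1,\Pi^2)$ and
\begin{equation}\label{thetaq}
\Theta_q(\mu)=\frac1{q^2}\sum_{l,l'=1}^q\E\,\theta_\mu(\Pi^l,\Pi^{l'})
=\frac1q\,\E\,\sharp\{A\in\Pi^1:\mu(A)>0\}+\Big(1-\frac1q\Big)\Theta(\mu).
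\end{equation}
This quantity is the variance of the forest in units of $\sigma^2/n$, in the following sense.

\begin{prop}\label{reduction}
\begin{enumerate}
\item[(i)] For a general purely random forest and deterministic inputs $x_1,\dots,x_n$ with empirical measure $\mu_n$,
$$\frac1n\sum_{i=1}^n\E\,\var\big(\hat s(x_i)\mid\Pi^1,\dots,\Pi^q\big)=\frac{\sigma^2}n\,\Theta_q(\mu_n).$$
\item[(ii)] For a general purely random forest and random inputs of any law $\mu$, $V_0\leq\frac{3\sigma^2}{2n}\Theta_q(\mu)$.
\item[(iii)] For a PURF and $\mu\in\mathcal M_m$, $\big|V-\frac{\sigma^2}n\Theta_q(\mu)\big|\leq\frac{k+1}n\delta$.\fin
\end{enumerate}
\end{prop}

We are thus led to maximize $\Theta_q$ over $\mu$. Given a sequence of points $x_1,x_2,\dots$, say that $x_i$ \emph{opens} a cell of $\Pi$ if its cell contains none of $x_1,\dots,x_{i-1}$. Let $p_i$ be the probability that $x_i$ opens a cell of $\Pi^1$.

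\begin{theo}\label{formula}
For a general purely random forest,
$$\sup_\mu\Theta(\mu)=\sup\sum_ip_i^2,\qquad
\sup_\mu\Theta_q(\mu)=\sup\sum_i\Big(\frac{p_i}q+\Big(1-\frac1q\Big)p_i^2\Big),$$
where the suprema on the right are over all finite sequences of points.\fin
\end{theo}

\begin{rem}
Randomization alone guarantees no reduction. Consider the toy model of \cite{AG}, a uniformly shifted grid of mesh $1/k$. The points $0,1/k,\dots,1$ almost surely lie in different cells, so $\sup_\mu\Theta(\mu)=k+1$, as for one tree.
\end{rem}

For a PURF, the best sequences are obtained, to leading order, by repeated bisection. Define
$$\Psi(h)=\sum_{j\in\Z}\frac{(1-e^{-2^jh})^4}{2^{j+1}h},\qquad
\rho=\max_{h>0}\Psi(h),\qquad \rho_q=\rho+\frac{1-\rho}q .$$
The maximum exists because $\Psi$ is continuous and $\Psi(2h)=\Psi(h)$. We show in Section~\ref{numerics} that
\begin{equation}\label{value}
0\leq\rho-(10-6\log_23)<3\cdot10^{-6},
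\end{equation}
so that $\rho=0.49022\ldots$ and $\rho_2<0.746$.

\begin{theo}\label{sharp}
For a PURF and all $k,q\geq1$,
$$\Big|\sup_\mu\Theta_q(\mu)-\rho_q(k+1)\Big|\leq5,$$
where the supremum is over all probability measures on $[0,1]$.\fin
\end{theo}

By Proposition~\ref{reduction}(i), the variance on any deterministic design is at most $\sigma^2(\rho_q(k+1)+5)/n$, with no condition on $n$, $k$ or $q$. For a random design, Proposition~\ref{reduction}(ii) bounds $V_0$ by $3/2$ times this quantity, again with no condition, and $3\rho/2$ is still below $3/4$. For $\mu\in\mathcal M_m$, which covers the setting of \cite{Genuer}, we obtain the optimal constant.

\begin{theo}\label{variance}
\begin{enumerate}
\item[(i)] For all $n,k,q$ and all $\mu\in\mathcal M_m$, the variance of a PURF satisfies
$$V\leq\rho_q\,\frac{\sigma^2(k+1)}n+\frac{5\sigma^2}n+\frac{k+1}n\,\delta .$$
\item[(ii)] For every $\eta>0$ there are $M<\infty$ and designs $(\mu_k)_{k\geq1}$, with $C^\infty$ densities taking values in $[1/M,M]$, such that the following holds. If $k\to\infty$ and $k/n\to0$, then for $n$ large enough and every $q$, the variance under $\mu_k$ satisfies
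$$V\geq(\rho_q-\eta)\,\frac{\sigma^2(k+1)}n .$$
\fin
\end{enumerate}
\end{theo}

Together with Proposition~\ref{vartree}, this identifies $\rho_q$ as the largest possible asymptotic ratio between the variance of a forest and that of a tree, over designs bounded from below. The designs in (ii) vary at the scale of the cells. This is necessary, as the next result shows. Its constant is the one found in \cite{CKU} for Mondrian forests and H\"older densities.

\begin{prop}\label{fixed}
If $\mu\in\mathcal M_m$ is fixed, $k\to\infty$ and $k/n\to0$, then, uniformly in $q$, a PURF satisfies
$$V=\Big(\kappa+\frac{1-\kappa}q+o(1)\Big)\frac{\sigma^2(k+1)}n .$$
\fin
\end{prop}

\subsection{Bias of a forest}

By Jensen's inequality, the bound of Proposition~\ref{biastree} also holds for $\E[(\tilde s(X)-s(X))^2]$. Because of empty cells, the risk of a forest need not be exactly the sum of this term and $V$. The proof of the next theorem does not use such a decomposition.

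\subsection{Risk bounds for a forest}

\begin{theo}\label{risk}
For all $n,k,q$ and all $\mu\in\mathcal M_m$, a PURF satisfies
$$\E[(\hat s(X)-s(X))^2]\leq\rho_q\,\frac{\sigma^2(k+1)}n+\frac{C^2}{2(k+1)^2}+\frac{5\sigma^2}n+\frac{k+1}n\,\delta .$$
\fin
\end{theo}

Minimizing the first two terms in $k$ gives the following.

\begin{cor}
Let $C>0$ and $k\sim(C^2n/(\rho_q\sigma^2))^{1/3}$. If $m$, which may depend on $n$, satisfies $mn^{2/3}\to\infty$, then
$$\sup_{\mu\in\mathcal M_m}\E[(\hat s(X)-s(X))^2]\leq\Big(\frac32\rho_q^{2/3}+o(1)\Big)\Big(\frac{C\sigma^2}n\Big)^{2/3}.$$
\fin
\end{cor}
For large $q$ the constant is below $0.94$. The same optimization in \eqref{old} gives more than $2.83\,M^{1/3}$.

\section{Variance of a forest in higher dimension}\label{higher}

Consider a random partition of $\R^d$ into bounded convex Borel cells of positive volume, whose law is invariant under translations. Assume that the mean number of cells meeting $[0,1]^d$ is finite. Let $Z$ be the cell of the origin and let $Z'$ be an independent copy of $Z$. We build a forest from independent copies of this partition, restricted to $W=[0,\lambda]^d$.

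\begin{theo}\label{stationary}
As $\lambda\to\infty$, the mean number of cells of a tree is equivalent to $\lambda^d\,\E[1/|Z|]$, while
$$\E\frac1{|Z\cup Z'|}\leq\lambda^{-d}\sup_\mu\Theta(\mu)\leq\E\frac1{\max(|Z|,|Z'|)}+o(1).$$
The lower bound holds for every $\lambda>0$.\fin
\end{theo}
The two expectations in the display differ by a factor at most $2$. The upper one is strictly less than $\E[1/|Z|]$ unless $|Z|$ is almost surely constant. Random cell volumes therefore always guarantee a reduction.

\begin{cor}\label{mondrian}
For Mondrian forests of lifetime $\lambda$ on $[0,1]^d$, and all $d\geq1$ and $\lambda>0$,
$$\frac1{6\sqrt d}\Big(\frac\pi4\Big)^d\lambda^d\leq\sup_\mu\Theta(\mu)\leq\frac5{\sqrt d}\Big(\frac\pi4\Big)^d\Big(\lambda+\frac32\Big)^d .$$
\fin
\end{cor}
The corresponding quantity for one Mondrian tree is its mean number of cells, $(1+\lambda)^d$ \cite[Proposition 2]{MGS}.

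\section{Conclusion}\label{conclusion}

The optimal design-free replacement for the factor $3/4$ is $\rho=0.49022\ldots$. It is approached by designs with a dyadic hierarchy of clusters, and it is strictly larger than the constant $\kappa$ of locally flat designs. For Mondrian forests, the gap between worst-case and smooth designs grows exponentially with the dimension.

Three constants are not determined here. They are the exact worst-case constant for $d\geq2$, the best bias constant for a forest, and the best constant for $V_0$ when $\mu$ has no lower bound, which for large $q$ lies between $\rho$ and $3\rho/2$.

\section{Proofs}\label{proofs}

\subsection{Proof of Propositions~\ref{vartree} and~\ref{reduction}}\label{proofreduction}

Proposition~\ref{vartree} is the case $q=1$ of Proposition~\ref{reduction}(iii). We start with a bound on inverse binomial moments, of a classical type (compare \cite[Lemma 4.1]{GKKW}).

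\begin{lem}\label{binomial}
Let $N$ be binomial with parameters $n\geq1$ and $p>0$, and let $\gamma_n(p)=np\,\E[\one_{N>0}/N]$. Then
$$\gamma_n(p)\leq\min\Big(\frac32,\,1+\frac3{np}\Big)\leq1+\frac2{\sqrt{np}} .$$
\fin
\end{lem}

For $j\geq1$ we have $\frac1j\leq\frac1{j+1}+\frac3{(j+1)(j+2)}$. Also $\E\frac1{N+1}\leq\frac1{np}$ and $\E\frac1{(N+1)(N+2)}\leq\frac1{(np)^2}$. This gives $\gamma_n(p)\leq1+3/(np)$.

We prove $\gamma_n(p)\leq3/2$ by induction, starting from $\gamma_1(p)=p^2$. For $n\geq2$, conditioning on the last trial gives
$$\gamma_n(p)=\frac{n(1-p)}{n-1}\gamma_{n-1}(p)+p\big(1-(1-p)^n\big)\leq\frac{3n(1-p)}{2(n-1)}+p .$$
This is at most $3/2$ if $(n+2)p\geq3$. Otherwise $(n+6)p\leq2(n+2)p<6$. The probabilities $P_j$ of the binomial law with parameters $n+1$ and $p$ then satisfy $P_2/P_1=np/(2(1-p))<3$, and
$$\gamma_n(p)\leq\sum_{j\geq1}\frac{j+1}jP_{j+1}\leq2P_2+\frac32(1-P_1-P_2)\leq\frac32 .$$
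The last inequality of the lemma follows from $\min(u,v)\leq\sqrt{uv}$.

\medskip
\noindent\emph{Part (i).} The tree $\Pi^l$ acts on the responses by the symmetric matrix $S^l$ whose $(i,j)$ entry is $1/N_A$ if $x_i$ and $x_j$ share a cell $A$, and $0$ otherwise. The left side of (i) is $\frac{\sigma^2}{nq^2}\sum_{l,l'}\E\,\mathrm{tr}(S^lS^{l'})$, and
$$\mathrm{tr}(S^lS^{l'})=\sum_{A,B}\frac{N_{A\cap B}^2}{N_AN_B}=\theta_{\mu_n}(\Pi^l,\Pi^{l'}).$$

\noindent\emph{Part (ii).} Put $z_A=n\mu(A)$, and let $N'_A$ count the points $X_2,\dots,X_n$ in $A$. Given the partitions, the covariance between the noise parts of trees $l$ and $l'$ is
$$\sigma^2\sum_{A\in\Pi^l,\,B\in\Pi^{l'}}\mu(A\cap B)\,\E\frac{N_{A\cap B}}{N_AN_B}
=\frac{\sigma^2}n\sum_{A,B}\frac{\mu(A\cap B)^2}{\mu(A)\mu(B)}\,c_{A,B},$$
where $0/0=0$ and, by exchangeability of the inputs,
$$c_{A,B}=\E\frac{z_Az_B}{(1+N'_A)(1+N'_B)} .$$
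We have $z_A^2\,\E(1+N'_A)^{-2}=\gamma_n(\mu(A))$. Hence $c_{A,B}\leq\frac12\big(\gamma_n(\mu(A))+\gamma_n(\mu(B))\big)\leq\frac32$, which proves (ii).

\medskip
\noindent\emph{Part (iii).} The function $(u,v)\mapsto1/(uv)$ is convex on $(0,\infty)^2$, so
$$c_{A,B}\geq\frac{z_Az_B}{(1+z_A)(1+z_B)}\geq1-\frac1{1+z_A}-\frac1{1+z_B}.$$
With Lemma~\ref{binomial}, this gives $|c_{A,B}-1|\leq z_A^{-1/2}+z_B^{-1/2}$. Every row and every column of the array $\mu(A\cap B)^2/(\mu(A)\mu(B))$ has sum at most $1$. Therefore
\begin{equation}\label{noise}
\Big|V_0-\frac{\sigma^2}n\Theta_q(\mu)\Big|\leq\frac{2\sigma^2R}n,\qquad\text{where } R=\E\sum_{A\in\Pi^1}z_A^{-1/2}.
\end{equation}
The length of each cell of a PURT has density $k(1-t)^{k-1}$ on $[0,1]$. For $\mu\in\mathcal M_m$, the log-convexity of $\Gamma$ then gives
\begin{equation}\label{Rbound}
R\leq\frac{k+1}{\sqrt{nm}}\,\frac{\sqrt\pi\,\Gamma(k+1)}{\Gamma(k+1/2)}\leq2(k+1)\sqrt{\frac{k+1}{nm}} .
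\end{equation}

Since the noise is centered, $V=V_0+\E[(\bar s(X)-\tilde s(X))^2]$. By Jensen's inequality the last term is at most its value $V_1$ for one tree. Conditioning on $N_A$ gives
$$V_1=\E\sum_A\Big(\frac{\gamma_n(\mu(A))}n\var(s(X)\mid X\in A)+\mu(A)(1-\mu(A))^n\,\E[s(X)\mid X\in A]^2\Big).$$
Now $\var(s(X)\mid X\in A)\leq C^2|A|^2/4$, $\E\sum_A|A|^2=2/(k+2)$, and $ze^{-z}\leq\frac12z^{-1/2}$ for $z>0$. Thus
\begin{equation}\label{V1}
V_1\leq\frac{C^2}{n(k+1)}+\frac{\|s\|_\infty^2R}{2n}.
\end{equation}
Combining \eqref{noise}, \eqref{Rbound} and \eqref{V1},
\begin{equation}\label{both}
\Big|V_0-\frac{\sigma^2}n\Theta_q(\mu)\Big|+V_1\leq\frac{k+1}n\,\delta .
\end{equation}
Since $V_0\leq V\leq V_0+V_1$, this proves (iii).

\subsection{Proof of Proposition~\ref{biastree}}

Let $c(x)$ be the midpoint of the cell of $x$. The function $s\circ c$ is constant on cells, and $\tilde s_\Pi$ is the best such approximation of $s$ in $L^2(\mu)$. The bias is therefore at most $C^2\sup_x\E[(x-c(x))^2]$.

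Fix $x$, and put $y=1-x$ and $K=(k+1)(k+2)$. Let $a$ and $b$ be the distances from $x$ to the left and right ends of its cell, so that $x-c(x)=(a-b)/2$. An interval of length $t$ contains no cut with probability $(1-t)^k$. Hence
$$\E[ab]=\int_0^x\!\!\int_0^y(1-u-v)^k\,dv\,du=\frac{1-x^{k+2}-y^{k+2}}K .$$
An integration by parts gives $\E[a^2]=\int_0^x2u(1-u)^kdu\leq2(1-y^{k+2})/K$. In the same way, $\E[b^2]\leq2(1-x^{k+2})/K$. Thus $\E[(a-b)^2]\leq2/K$, as required.

\subsection{Proof of Theorem~\ref{formula}}

For any two sets,
$$\mu(A)\mu(B)-\mu(A\cap B)\mu(A\cup B)=\mu(A\setminus B)\,\mu(B\setminus A)\geq0 .$$
Each term of $\theta_\mu$ is therefore at most the Jaccard index $\mu(A\cap B)/\mu(A\cup B)$. We read this index as a collision probability, which is the idea of min-wise hashing \cite{Broder}. Let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\mu$. For fixed partitions $\Pi$ and $\Pi'$, possibly equal,
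\begin{align}
\theta_\mu(\Pi,\Pi')\leq\sum_{A,B}\frac{\mu(A\cap B)}{\mu(A\cup B)}
&=\sum_{i\geq1}\sum_{A,B}\mu(A\cap B)\big(1-\mu(A\cup B)\big)^{i-1}\notag\\
&=\E\,\sharp\{i:\xi_i\text{ opens a cell in both }\Pi\text{ and }\Pi'\}.\label{jaccard}
\end{align}
Take $(\Pi,\Pi')=(\Pi^l,\Pi^{l'})$ and integrate over the partitions first. Given $(\xi_i)$, the index $i$ is counted with probability $p_i$ if $l=l'$, and $p_i^2$ otherwise. An infinite sum of nonnegative terms is the supremum of its partial sums, so both upper bounds follow.

Conversely, fix $x_1,\dots,x_N$ and $0<t<1$. Let $\mu$ be the sum of point masses $ct^i$ placed at $x_i$, where $c$ is the normalizing constant. If $x_i$ opens $A\in\Pi$ and $B\in\Pi'$, then $\mu(A\cap B)\geq ct^i$, while $\mu(A)$ and $\mu(B)$ are at most $ct^i/(1-t)$. Different indices open different cells. Hence
$$\theta_\mu(\Pi,\Pi')\geq(1-t)^2\,\sharp\{i:x_i\text{ opens a cell in both }\Pi\text{ and }\Pi'\}.$$
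Taking expectations and letting $t\to0$ gives both lower bounds.

\subsection{Proof of Theorem~\ref{sharp}}\label{proofsharp}

Put $\phi(a)=(1-e^{-a})^2$ and $\phi(\infty)=1$. For unit-rate Poisson cuts, a point which splits a gap between earlier points into lengths $a$ and $b$ contributes $\phi(a)\phi(b)$ to $\sum_ip_i^2$. The main step is to construct a potential which pays for every such split.

\begin{lem}\label{potential}
There is a function $f:(0,\infty]\to[0,\infty)$ such that $f(\infty)=1$, $f(a)\leq\rho a$ for finite $a$, and
\begin{equation}\label{split}
\phi(a)\phi(b)\leq f(a)+f(b)-f(a+b)\qquad\text{for all }a,b\in(0,\infty].
\end{equation}
\fin
\end{lem}

\noindent\emph{Construction.} Define
$$f_0(a)=\rho a-\sum_{j<0}2^{-j-1}\phi(2^ja)^2,\qquad f_\infty(a)=\sum_{j\geq0}2^{-j-1}\phi(2^ja)^2 .$$
Since $f_0(a)-f_\infty(a)=a(\rho-\Psi(a))$, we have $0\leq f_\infty(a)\leq f_0(a)\leq\rho a$. Moreover $\phi(a)^2\leq f_\infty(a)\leq1$, and $f_0(a)=\rho a+O(a^4)$ as $a\to0$. Set
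$$f=f_0\ \text{ on }(0,7/2],\qquad f=f_\infty\ \text{ on }(7/2,\infty),\qquad f(\infty)=1 .$$
As $f(a)\to1$ when $a\to\infty$, it is enough to prove \eqref{split} for finite $a,b$. For a function $g$, write
$$H_g(a,b)=g(a)+g(b)-g(a+b)-\phi(a)\phi(b).$$
If $a+b\leq7/2$ then $H_f(a,b)=H_{f_0}(a,b)$. If $a+b>7/2$ then $H_f(a,b)\geq H_{f_\infty}(a,b)$, because $f\geq f_\infty$ with equality at $a+b$.

\medskip
\noindent\emph{A doubling identity.} Both $g=f_0$ and $g=f_\infty$ satisfy $g(2a)=2g(a)-\phi(a)^2$. For both, it follows that
$$2H_g(a,b)-H_g(2a,2b)=(\phi(a)-\phi(b))^2-\phi(a+b)^2+\phi(2a)\phi(2b).$$
Put $x=e^{-a}$ and $y=e^{-b}$. Since $(1-x^2)(1-y^2)=(1-xy)^2-(x-y)^2$, the right side equals
$$(x-y)^2\big[(2-x-y)^2-2(1-xy)^2+(x-y)^2\big].$$
The bracket is $4(1-x)(1-y)-2(1-x^2)(1-y^2)$. Therefore
\begin{equation}\label{doubling}
2H_g(a,b)-H_g(2a,2b)=2(x-y)^2(1-x)(1-y)\big[2-(1+x)(1+y)\big].
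\end{equation}

\noindent\emph{Case 1: $a+b\leq7/2$.} For every $j\geq1$,
$$(1+e^{-a/2^j})(1+e^{-b/2^j})\geq\big(1+e^{-(a+b)/2^{j+1}}\big)^2\geq(1+e^{-7/8})^2>2,$$
because $e^{-7/8}>0.416>\sqrt2-1$. Applying \eqref{doubling} at the points $(a/2^j,b/2^j)$ gives $H_{f_0}(a,b)\geq2^jH_{f_0}(a/2^j,b/2^j)$. The right side is $O(2^{-3j})$, so $H_{f_0}(a,b)\geq0$.

\medskip
\noindent\emph{Case 2: $a+b>7/2$ and $(1+x)(1+y)\leq2$.} The second condition is preserved when $a$ and $b$ are doubled. By \eqref{doubling}, $H_{f_\infty}(a,b)\geq2^{-j}H_{f_\infty}(2^ja,2^jb)$ for all $j\geq1$. Since $H_{f_\infty}$ is bounded, $H_{f_\infty}(a,b)\geq0$.

\medskip
\noindent\emph{Case 3: $a+b>7/2$ and $(1+x)(1+y)>2$.} We may assume $a\leq b$. Here $xy<e^{-7/2}<0.031$ and $x+y>1-xy>0.969$. We deduce in turn
$$y\leq\sqrt{xy}<0.18,\qquad x>0.789,\qquad y<0.04,\qquad x>0.929>e^{-1/12}.$$
Thus $a<1/12$, and $\phi(a)\phi(b)\leq a^2\leq a/12$. For $t\geq b$,
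$$f_\infty'(t)\leq2\sum_{j\geq0}e^{-2^jt}\leq\frac{2y}{1-y}<\frac1{12},$$
so $f_\infty(a+b)-f_\infty(b)\leq a/12$. Finally, choose $j\geq0$ such that $t=2^ja\in[2,4)$. Then
$$f_\infty(a)\geq2^{-j}f_\infty(t)\geq a\,\frac{\phi(t)^2}t\geq\frac a6 .$$
The last step uses $\phi(2)^2>1/2$ when $t\leq3$, and $\phi(3)^2>2/3$ when $t>3$. Altogether $H_{f_\infty}(a,b)\geq a/6-a/12-a/12=0$. This proves Lemma~\ref{potential}.

\bigskip
We now solve the problem of Theorem~\ref{formula} for Poisson cuts. Let $p'_i$ be the opening probabilities when $[0,1]$ is cut by a Poisson process of rate $k$.

\begin{lem}\label{poisson}
We have $\rho k\leq\sup\sum_i(p'_i)^2\leq\rho k+1$.\fin
\end{lem}

Rescale to $[0,k]$ and rate $1$. A repeated point contributes nothing and can be deleted. The points $x_1,\dots,x_{i-1}$ divide $\R$ into gaps, and $x_i$ splits one of them into lengths $a,b\in(0,\infty]$. It opens a cell exactly when each finite one of these two pieces contains a cut. So $(p'_i)^2=\phi(a)\phi(b)$.

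By \eqref{split}, $(p'_i)^2$ is at most the increase at step $i$ of the sum of $f$ over all gap lengths. This sum starts at $f(\infty)=1$. It ends at no more than $2+\rho k$, since there are two infinite gaps and the finite ones have total length at most $k$. This proves the upper bound.

For the lower bound, fix $h>0$ and an integer $J\geq1$. Define the \emph{level} of a point of $h\Z$ as the largest $j\leq J$ such that it lies in $2^jh\Z$. Shift the lattice by a uniform variable on $[0,2^Jh]$, and list the points which fall in $[0,k]$ by decreasing level. A point of level $j<J$ is at distance at least $2^jh$ from all earlier points. The mean number of such points is $k/(2^{j+1}h)$. For some shift, therefore,
$$\sum_i(p'_i)^2\geq k\,\Psi_J(h),\qquad\text{where }\Psi_J(h)=\sum_{j=0}^{J-1}\frac{\phi(2^jh)^2}{2^{j+1}h}.$$
If $h^*$ maximizes $\Psi$, then $\Psi_{2i}(2^{-i}h^*)\to\rho$ as $i\to\infty$. Hence
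\begin{equation}\label{truncated}
\sup_{J,h}\Psi_J(h)=\rho ,
\end{equation}
which proves Lemma~\ref{poisson}.

\bigskip
It remains to return to exactly $k$ cuts.

\begin{lem}\label{depoisson}
For every finite sequence of points, $\big|\sum_ip_i^2-\sum_i(p'_i)^2\big|\leq4$.\fin
\end{lem}

For a measurable family $\mathcal A$ of intervals, let $w(\mathcal A)$ and $w'(\mathcal A)$ be the mean numbers of cells belonging to $\mathcal A$, for the PURT and for the Poisson partition respectively. Both measures have total mass $k+1$. Consequently the positive and negative parts of $w-w'$ have the same mass, say $\Delta$.

On interior intervals $(u,u+\ell]$, the densities of $w$ and $w'$ with respect to $du\,d\ell$ are $k(k-1)(1-\ell)^{k-2}$ and $k^2e^{-k\ell}$. On the intervals of length $\ell<1$ touching a given end of $[0,1]$, the densities with respect to $d\ell$ are $k(1-\ell)^{k-1}$ and $ke^{-k\ell}$. The whole interval has no $w$-mass. Using $e^{-k\ell}\geq(1-\ell)^k$,
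\begin{align*}
\Delta&\leq k^2\int_0^1\big[(1-\ell)^{k-1}-(1-\ell)^{k+1}\big]d\ell+2k\int_0^1\big[(1-\ell)^{k-1}-(1-\ell)^k\big]d\ell\\
&=\frac{2k}{k+2}+\frac2{k+1}\leq2 .
\end{align*}
Let $\mathcal A_i$ be the family of intervals containing $x_i$ and no earlier point. These families are disjoint, and $p_i=w(\mathcal A_i)$, $p'_i=w'(\mathcal A_i)$. Thus $\sum_i(p_i^2-(p'_i)^2)\leq2\sum_i(p_i-p'_i)_+\leq2\Delta$. The same holds with $p$ and $p'$ exchanged, which proves Lemma~\ref{depoisson}.

\bigskip
By Lemmas~\ref{poisson} and~\ref{depoisson}, $\sup\sum_ip_i^2$ lies in $[\rho k-4,\rho k+5]$, so it is within $5$ of $\rho(k+1)$. Next, $\sum_ip_i$ is the mean number of cells containing a point of the sequence, so it is at most $k+1$. Appending a fine grid to the sequence brings it arbitrarily close to $k+1$, and does not decrease $\sum_ip_i^2$. Theorem~\ref{formula} then gives
$$\sup_\mu\Theta_q(\mu)=\frac{k+1}q+\Big(1-\frac1q\Big)\sup\sum_ip_i^2 ,$$
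and Theorem~\ref{sharp} follows.

\subsection{Proof of the estimate \eqref{value}}\label{numerics}

We use the usual Mellin transform method for such sums \cite{FGD}. For $-4<\operatorname{Re}z<0$,
$$\int_0^\infty(1-e^{-t})^4t^{z-1}dt=\Gamma(z)\big(-4+6\cdot2^{-z}-4\cdot3^{-z}+4^{-z}\big).$$
For $-1<\operatorname{Re}z<0$ this follows from $\int_0^\infty(e^{-ct}-1)t^{z-1}dt=\Gamma(z)c^{-z}$, and it extends by analytic continuation.

The function $u\mapsto\Psi(2^u)$ has period $1$. Its Fourier coefficient $c_l=\int_0^1\Psi(2^u)e^{2\pi ilu}du$ is $1/(2\ln2)$ times the above integral at $z=-1+i\chi_l$, where $\chi_l=2\pi l/\ln2$. Letting $z\to-1$ gives $c_0=10-6\log_23$. For $l\geq1$,
$$|c_{\pm l}|=\frac{6\,|1-3^{-i\chi_l}|}{\ln2}\,|\Gamma(-1+i\chi_l)|\leq\frac{12}{\ln2}\Big(\frac\pi{\chi_l(1+\chi_l^2)\sinh(\pi\chi_l)}\Big)^{1/2}.$$
The last bound is less than $1.1\cdot10^{-6}$ for $l=1$, and it is divided by more than $10^6$ each time $l$ increases by $1$. Since $c_0\leq\rho\leq c_0+\sum_{l\neq0}|c_l|$, we obtain \eqref{value}.

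\subsection{Proof of Theorems~\ref{variance} and~\ref{risk}}

Theorem~\ref{variance}(i) follows from Theorem~\ref{sharp} and Proposition~\ref{reduction}(iii).

For Theorem~\ref{risk}, the risk equals $V_0+\E[(\bar s(X)-s(X))^2]$. By Jensen's inequality the second term is at most its value for one tree. By orthogonality in $L^2(\mu)$, that value is $V_1+\E[(\tilde s_\Pi(X)-s(X))^2]$. Now apply \eqref{both}, Theorem~\ref{sharp} and Proposition~\ref{biastree}.

\medskip
We turn to Theorem~\ref{variance}(ii). Fix $h$ and $J$, and let $j(z)$ be the level of $z\in h\Z$, as in Lemma~\ref{poisson}. Fix $0<\tau<h/2$, $\Lambda>1$, and a $C^\infty$ probability density $\omega$ supported in $(-\tau,\tau)$. The function
$$g(t)=1+\sum_{z\in h\Z}\Lambda^{j(z)+1}\omega(t-z)$$
is smooth and periodic, so $1\leq g\leq M$ for some $M$. Let $\mu_k$ have density proportional to $g(kx)$ on $[0,1]$. This density takes values in $[1/M,M]$.

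Rescale to $[0,k]$. Consider a point $z$ of level $j<J$ with $[z-2^jh,z+2^jh]\subset[0,k]$. There are $k/(2^{j+1}h)+O(1)$ such points. Let $E_z$ be the event that both $\Pi^1$ and $\Pi^2$ have a cut in each of the intervals
$$(z-2^jh+\tau,\ z-\tau)\qquad\text{and}\qquad(z+\tau,\ z+2^jh-\tau).$$
Its probability is the same for all these $z$, and tends to $\phi(2^jh-2\tau)^2$ as $k\to\infty$.

On $E_z$, the cells $A\in\Pi^1$ and $B\in\Pi^2$ of $z$ both contain the whole bump at $z$, which has mass $\Lambda^{j+1}$. Each of them has length at most $2^Jh$ and meets at most $2^J$ other bumps, all of level less than $j$. The bump at $z$ thus carries a fraction at least
$$\alpha=\big(1+2^J(1+h)/\Lambda\big)^{-1}$$
of the mass of each cell, and the pair $(A,B)$ contributes at least $\alpha^2$ to $\theta_{\mu_k}(\Pi^1,\Pi^2)$. Different points $z$ give different pairs, because $z$ is the unique lattice point of highest level in $A$. Hence
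$$\liminf_{k\to\infty}\frac{\Theta(\mu_k)}k\geq\alpha^2\sum_{j=0}^{J-1}\frac{\phi(2^jh-2\tau)^2}{2^{j+1}h}.$$
By \eqref{truncated} we can choose $h$ and $J$, then $\tau$ small and $\Lambda$ large, so that the right side exceeds $\rho-\eta/2$. All $k+1$ cells have positive $\mu_k$-mass. The result now follows from \eqref{thetaq} and Proposition~\ref{reduction}(iii) with $m=1/M$.

\subsection{Proof of Proposition~\ref{fixed}}

By \eqref{thetaq} and Proposition~\ref{reduction}(iii), it suffices to show that $\Theta(\mu)/k\to\kappa$. For $A=(u,u+t/k]\subset[0,1]$, let
$$\psi_k(u,t)=\E\sum_{B\in\Pi^2}\frac{\mu(A\cap B)^2}{\mu(A)\mu(B)} .$$
The sum inside the expectation lies in $[0,1]$. The two extreme cells of $\Pi^1$ contribute at most $2$ to $\Theta(\mu)$. The density of $w$ given in Lemma~\ref{depoisson} then yields
$$\frac{\Theta(\mu)}k=\int_0^1\!\!\int_0^{k(1-u)}\Big(1-\frac1k\Big)\Big(1-\frac tk\Big)^{k-2}\psi_k(u,t)\,dt\,du+O\Big(\frac1k\Big).$$

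For almost every $u\in(0,1)$, the distribution function of $\mu$ has a derivative $\mu'(u)\in[m,\infty)$. For such $u$ and all $a<b$, we have $k\,\mu((u+a/k,u+b/k])\to\mu'(u)(b-a)$. Also, the cuts of $\Pi^2$, centered at $u$ and multiplied by $k$, converge to a unit-rate Poisson process, in total variation on each bounded interval. The sum defining $\psi_k$ is bounded and involves only the rescaled cuts in $[0,t]$ and the nearest one on each side. So $\psi_k(u,t)$ converges to its analogue for Lebesgue measure and Poisson cuts, namely
$$\frac1t\int_0^t\!\!\int_0^tL(x-y)\,dx\,dy,\qquad\text{where }L(v)=\int_0^\infty\Big(1-\frac{|v|}\ell\Big)_+e^{-\ell}d\ell=\int_0^1e^{-|v|/a}da .$$
For $k\geq4$ the integrand in the formula for $\Theta(\mu)/k$ is at most $e^{-t/2}$. By dominated convergence,
$$\frac{\Theta(\mu)}k\longrightarrow\int_\R L(v)^2dv=2\int_0^1\!\!\int_0^1\frac{ab}{a+b}\,da\,db=\frac43(1-\ln2).$$

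\subsection{Proof of Theorem~\ref{stationary} and Corollary~\ref{mondrian}}

Let $Z_y$ be the cell of $y$ in the partition of the whole space. It has the law of $y+Z$. Hence, for measurable $g\geq0$,
\begin{equation}\label{campbell}
\E\sum_{A:\,A\cap W\neq\emptyset}g(|A|)=\int_{\R^d}\E\Big[\frac{g(|Z_y|)}{|Z_y|}\one_{Z_y\cap W\neq\emptyset}\Big]dy=\E\Big[g(|Z|)\frac{|W-Z|}{|Z|}\Big],
\end{equation}
where $W-Z=\{x-z:x\in W,\,z\in Z\}$. Since $Z$ is bounded, $\lambda^{-d}|W-Z|\to1$. For $\lambda\geq1$ this ratio is at most $2^d|[0,1]^d-Z|$, and $\E\big[|[0,1]^d-Z|/|Z|\big]$ is finite by \eqref{campbell} and our assumption. Dominated convergence therefore applies for bounded $g$. The choice $g=1$ gives the mean number of cells.

\medskip
\noindent\emph{Upper bound.} Let $\Phi(v)=\P(|Z|<v)+\frac12\P(|Z|=v)$, and fix a sequence of points in $W$. Let $O_i^l$ be the event that $x_i$ opens a cell of $\Pi^l$. Let $v_i^l$ be the volume of the cell of $x_i$ in $\Pi^l$, before restriction to $W$. By symmetry and then independence,
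$$p_i^2=2\,\E\Big[\one_{O_i^1}\one_{O_i^2}\big(\one_{v_i^2<v_i^1}+\tfrac12\one_{v_i^2=v_i^1}\big)\Big]\leq2\,\E\big[\one_{O_i^1}\Phi(v_i^1)\big].$$
Each cell is opened at most once. Theorem~\ref{formula} and \eqref{campbell} thus give
\begin{equation}\label{upperd}
\sup_\mu\Theta(\mu)\leq2\,\E\Big[\Phi(|Z|)\frac{|W-Z|}{|Z|}\Big].
\end{equation}
After division by $\lambda^d$, the right side tends to $2\,\E[\Phi(|Z|)/|Z|]=\E[1/\max(|Z|,|Z'|)]$.

\medskip
\noindent\emph{Lower bound.} By the equalities in \eqref{jaccard} and Theorem~\ref{formula}, the mean sum of Jaccard indices under any design is at most $\sup_\mu\Theta(\mu)$. For the uniform design on $W$, this mean is
$$\int_W\E\frac1{|(Z_x\cup Z'_x)\cap W|}\,dx\geq\lambda^d\,\E\frac1{|Z\cup Z'|},$$
where $Z'_x$ is the cell of $x$ in an independent copy of the partition. This proves Theorem~\ref{stationary}.

\medskip
\noindent\emph{Mondrian forests.} After dilation by $\lambda$, the Mondrian partition of $[0,1]^d$ is the restriction to $W$ of the stationary Mondrian partition of $\R^d$ with lifetime $1$. In the latter, $Z$ is a box, and the distances from the origin to its $2d$ faces are independent standard exponential variables \cite[Fact 2 and Proposition 1]{MGS}. The side lengths $\ell_1,\dots,\ell_d$ are thus i.i.d. with density $te^{-t}$, and $|W-Z|=\prod_j(\lambda+\ell_j)$.

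Let $\beta=\Gamma(3/2)=\sqrt\pi/2$, and let $Q$ be the law with density $\beta^{-d}|Z|^{-1/2}$ with respect to that of $Z$. Under $Q$ the side lengths are i.i.d. Gamma variables of shape $3/2$. So $T=\ln|Z|$ has a log-concave density under $Q$, being a sum of independent log-concave variables. Its variance is $(\pi^2/2-4)d\in(0.93\,d,\,0.94\,d)$. A log-concave density on $\R$ with variance $1$ is bounded by $1$ \cite[Lemma 5.5]{LV}. Hence
$$\Phi(v)=\beta^d\,\E_Q\big[e^{T/2}\one_{T\leq\ln v}\big]\leq\frac{2\beta^d\sqrt v}{\sqrt{0.93\,d}} .$$
Moreover $\E[|Z|^{-1/2}|W-Z|]=(\lambda\Gamma(3/2)+\Gamma(5/2))^d=\beta^d(\lambda+3/2)^d$. Inserting these two facts in \eqref{upperd} gives the upper bound, since $4/\sqrt{0.93}<5$.

For the lower bound, let $S$ be the difference of two independent copies of $T$ under $Q$. Then
$$\E\frac1{|Z\cup Z'|}\geq\E\frac1{|Z|+|Z'|}=\beta^{2d}\,\E\frac1{2\cosh(S/2)}\geq\Big(\frac\pi4\Big)^d\,\frac{\P(|S|\leq2)}{2\cosh1}.$$
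Chebyshev's inequality gives $\P(|S|\leq\frac52\sqrt d)\geq\frac23$. The density of $S$ is even and log-concave, hence nonincreasing on $[0,\infty)$. It follows that $\P(|S|\leq2)\geq\frac4{5\sqrt d}\cdot\frac23$. Since $2\cosh1<16/5$, the lower bound of Corollary~\ref{mondrian} follows from that of Theorem~\ref{stationary}.

\end{document}
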